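\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Seeded Descent: The Tradeoff Between Environments and Computation\\ in Invariant Causal Predictor Discovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

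\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.85\textwidth}
\centering\small
\textit{``When you have eliminated the impossible, whatever remains, however improbable, must be the truth.''} --- Arthur Conan Doyle
\end{minipage}
\end{center}

\begin{abstract}
\noindent Two environments can identify the causal parents of a response, but finding an invariant set among $p$ covariates is NP-hard in the worst case. We show that additional environments can be exchanged for computation. Suppose that each mechanism that changes receives a generic noise variance in $g$ of the $m$ environments. These mechanisms may be nonlinear, share hidden confounders, and have different structural functions in every environment. The unchanged mechanisms, including that of the response, are linear and unconfounded. We give a backward elimination, seeded with at most $k=\lfloor (p+1)/g\rfloor$ variables, that recovers the set of changed mechanisms from the covariance matrices in $O(m(p+1)^{k+5})$ operations. If every causal parent is perturbed, it also recovers the parents and their coefficients. Neither faithfulness nor sparsity is assumed. When the descendants of the response are perturbed and $g=\Omega(p)$, a regularized version recovers the parents with polynomial time and sample size. We then show that the exponent is optimal, up to a constant factor when $m\ge p^{\Omega(1)}$, for procedures based on covariance rank tests. Even with $g=m-1$, they need $m^{\Omega(p/m)}$ tests, so polynomially many suffice exactly when $m=\Omega(p)$. Finally, if learning parity with noise over prime fields is hard, no polynomial-cost algebraic procedure succeeds with $p^{1-\epsilon}$ generic environments.
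\end{abstract}

\section{Introduction}

A learner who meets the same phenomenon in many settings should find it easier to tell what is essential from what is incidental. Invariant Causal Prediction \citep{peters2016causal} makes one version of this intuition precise: each new environment can rule out more predictor sets. It does not make the surviving sets easier to find. The method examines all $2^p$ subsets, and \citet{gu2025} proved that deciding whether a nontrivial invariant linear predictor exists is NP-hard. They asked which additional conditions permit efficient estimation. The best-known answers keep a fixed linear system and let the environments act on it additively \citep{rothenhausler2019,wang2024}.

\citet{fokoue2026} approaches the search through a staircase of nested models, under a \emph{Richness} condition requiring every causal parent to be perturbed directly. That paper proposes an $O(p^2)$ greedy search and finds that it fails, because invariance is not monotone along single-variable paths. It repairs a simulated failure by seeding the search with all small blocks of variables, and it separately considers environments that accumulate over time. Putting these two themes together raises the question studied here: \emph{how large must the seeds be, and do they shrink as environments accumulate?} One might expect a seed to be as large as the parent set. We show that $(p+1)/g$ variables suffice however many parents there are, where $g$ counts the environments in which each perturbed variable has a generic noise variance.

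We make four contributions. First, we give a seeded elimination procedure and prove that it recovers the perturbed variables and, under Richness, the causal parents (Theorem~\ref{thm:main}). It runs in polynomial time once $g$ is any fixed fraction of $p$. For $g>p+1$ it needs no seeds and uses $O(p^2)$ tests. Second, we prove a finite-sample guarantee when the descendants of the response are perturbed (Theorem~\ref{thm:sample}), without assuming a margin between invariant and non-invariant sets. Third, we prove an unconditional lower bound of the same exponential order for procedures that query ranks of covariance submatrices (Theorem~\ref{thm:rank}). Fourth, we extend the obstruction to general algebraic procedures under a cryptographic assumption (Theorem~\ref{thm:lpn}). Thus two generic environments suffice for identification, while efficient discovery by rank tests takes $\Theta(p)$.

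\section{The Descending Staircase}

\subsection{Refutation, Saturation, and Seeds}

Start with all variables and remove them one at a time. For each remaining variable $X_j$, ask whether some linear combination of the remaining variables, with nonzero weight on $X_j$, has the same covariance with $X_j$ in every environment. This is a system of linear equations. It is also monotone: a negative answer stays negative when other variables are removed. For a causal parent the answer is positive, and the structural residual of the response is a witness. For a perturbed variable that is last in the causal order, the noise variances put $g$ generic numbers into the system. If $g>p+1$, there are too few unknowns to absorb them, and the answer is negative.

With fewer environments the system can be underdetermined, so we borrow equations from causally earlier variables, called seeds. Each variable either adds at least $g$ independent equations to those of the seeds, or it does not. In the first case we make it a seed, which can happen at most $(p+1)/g$ times. In the second case we call it saturated, and the linear dependence among its equations turns out to be enough for the test to work.

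\subsection{The Resulting Tradeoff}

Table~\ref{tab:main} compares the upper and lower bounds when every covariate is perturbed generically in every environment.

\begin{table}[h]
\centering
\caption{Rank tests for recovering the causal parents, with $g=m-1$.}
\label{tab:main}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Environments} & \textbf{Sufficient} (Theorem~\ref{thm:main}) & \textbf{Necessary} (Theorem~\ref{thm:rank})\\
\midrule
$m\ge p+3$ & $O(p^2)$ & \\
$m=\lfloor p/K\rfloor$, fixed integer $K\ge2$ & $O(p^{K+2})$ & $p^{K-1-o(1)}$\\
$m=\lceil p^{\alpha}\rceil$, fixed $0<\alpha<1$ & $\exp O(p^{1-\alpha}\log p)$ & $\exp\Omega(p^{1-\alpha}\log p)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Invariance under general interventions.} The procedures of \citet{peters2016causal} and \citet{fan2024} allow arbitrary changes to the covariates and enumerate subsets. \citet{zhang2026} replace enumeration by mixed-integer programming; as they do, we require both regression coefficients and residual variance to be invariant. \citet{nguyen2024} give a heuristic backward elimination and choose among invariant sets by prediction error, a rule we reuse in Section~\ref{sec:sample}. The relaxation of \citet{gu2025} is efficient under low-dimensional structure. We know of no earlier polynomial-time guarantee for dense models whose structural functions may change arbitrarily and whose means need not shift.

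\textbf{Structured interventions and many environments.} BackShift \citep{rothenhausler2015}, Causal Dantzig \citep{rothenhausler2019}, and NegDRO \citep{wang2024} are efficient with few environments and tolerate confounding of the response, which we exclude. They require one linear system common to all environments. \citet{montagna2026} remove sinks recursively in nonlinear models, again with fixed structural functions. If the covariate means shift in $p$ independent directions, the environment is an instrument and linear algebra suffices. That route needs $m>p$, and our procedure does not use the means. \citet{arjovsky2019} use a number of environments linear in $p$ for identification.

\textbf{Unknown intervention targets.} \citet{varici2021} estimate targets in linear models from differences of precision matrices. Selecting the ordering with the fewest changed mechanisms, as our algorithm does at the end, is a principle due to \citet{ghassami2018}; see also \citet{perry2022}.

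\textbf{Lower bounds.} The hardness result of \citet{gu2025} is for worst-case inputs. Duplicating environments preserves it, so counting environments is useful only together with a diversity assumption. \citet{zhou2026} give a conditional computational--statistical gap for invariant subspace recovery. Exponential lower bounds for conditional independence tests are known \citep{franquesa2026}, and Theorem~\ref{thm:rank}(c) is an easy analogue. Our other bounds concern generic instances and stronger tests, which include the rank constraints of \citet{sullivant2010}.

\textbf{Borrowed techniques.} Guessing a small set of trustworthy equations goes back to \citet{prange1962} and \citet{fischler1981}, and underlies the subspace recovery algorithm of \citet{hardt2013}. Our model is a smoothed one in the sense of \citet{spielman2004}. The determinant potential in Section~\ref{sec:sample} is familiar from linear bandits \citep{abbasi2011}. Generic paths and degenerations are standard in algebraic complexity \citep{burgisser1997}, and the normal form for noisy linear equations is that of \citet{applebaum2009}.

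\section{Setup and Core Definitions}

Let $[p]=\{1,\dots,p\}$ and $V=\{0\}\cup[p]$, and write $X_0=Y$ for the response. There is an unknown total order $\prec$ on $V$ and an unknown partition of $V$ into \emph{stable} variables $N\ni0$ and \emph{perturbed} variables $T$. For $A\subseteq V$, put $A_{\prec j}=\{i\in A:i\prec j\}$ and define $A_{\preceq j}$ likewise. Let $\R^A\subseteq\R^V$ be the vectors supported on $A$, and let $\one_j$ be the $j$th unit vector. Norms are Euclidean or spectral.

In environment $e\in\{1,\dots,m\}$, where $m\ge2$,
\begin{align*}
X_i&=\mu_i^e+\sum_{l\prec i}b_{il}X_l+\sqrt{\omega_i}\,\xi_i^e &&(i\in N),\\
X_t&=f_t^e\big(X_{V_{\prec t}},H^e\big)+\sqrt{\omega_t^e}\,\xi_t^e &&(t\in T).
\end{align*}
The hidden vector $H^e$ and the noises $\xi_0^e,\dots,\xi_p^e$ are independent. Each $\xi_j^e$ has mean zero and variance one, and all \emph{noise levels} $\omega$ are positive. The $f_t^e$ are arbitrary measurable functions for which second moments are finite. The causal coefficients are $\beta_j^\ast=b_{0j}$, taken to be zero for $j\succ0$, and $S^\ast$ is their support.

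Let $\Sigma^e$ be the covariance matrix of $(X_0,\dots,X_p)$ in environment $e$, given the noise levels. It is positive definite, because the last variable in any linear combination contributes independent noise. We will use the following consequence of the model repeatedly:
\begin{equation}\label{eq:block}
\text{within the block of $\Sigma^e$ indexed by $V_{\preceq t}$, the level $\omega_t^e$ enters only as a summand of $\Sigma^e_{tt}$.}
\end{equation}

\begin{definition}[Invariance]
For $j\in A$, the residual vector $r^e(j,A)$ is the unique $v\in\R^A$ with $v_j=1$ and $(\Sigma^ev)_i=0$ for $i\in A\setminus\{j\}$. It minimizes $v^\top\Sigma^ev$ over $v\in\R^A$ with $v_j=1$, and the minimum is the residual variance. We say that $j$ is \textbf{invariant in $A$} if neither the vector nor the variance depends on $e$, and then write $r(j,A)$.
\end{definition}

\begin{definition}[Saturation and refutation]
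Let $W_j$ be the matrix whose rows are the $j$th rows of $\Sigma^e-\Sigma^1$ for $e=2,\dots,m$. For $J\subseteq V$, let $W_J$ stack the matrices $W_j$, $j\in J$. Fix an integer $1\le g\le m-1$. For $j\notin J$:
\begin{itemize}[leftmargin=1.4em]
\item $J$ \textbf{saturates} $j$ if $\rank W_{J\cup\{j\}}-\rank W_J<g$;
\item $J$ \textbf{refutes} $j$ in $A$ if every $v\in\R^A$ with $W_{J\cup\{j\}}v=0$ has $v_j=0$.
\end{itemize}
\end{definition}

All three notions are decided by ranks. Refutation means that deleting column $j$ lowers the rank of the columns $A$ of $W_{J\cup\{j\}}$. Invariance means that stacking $\Sigma^1_{A\setminus\{j\},A}$ on the columns $A$ of $W_A$ gives a matrix of rank $|A|-1$.

\section{The Richness Condition, Counted by Environment}

\begin{assumption}[Generic noise levels]\label{as:generic}
For every $t\in T$ there is an unknown set $\cE_t\subseteq\{2,\dots,m\}$ of size $g$. The \emph{free levels} $\omega_t^e$, for $t\in T$ and $e\in\cE_t$, are independent random variables with densities. Everything else in the model is fixed arbitrarily before they are drawn.
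\end{assumption}

\begin{assumption}[Richness]\label{as:rich}
Every causal parent is perturbed: $S^\ast\subseteq T$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:rich} is our structural version of the condition of \citet{fokoue2026}. Assumption~\ref{as:generic} holds with $g=m-1$ if every environment perturbs every variable of $T$ generically. It also covers designs that perturb one variable at a time, at $g$ generic strengths each. No coefficient is assumed generic, so paths may cancel. Note that $\Sigma^1$ is not random.
\end{remark}

\section{Main Theorem}

\begin{algorithm}[h]
\caption{Seeded descent}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Sigma^1,\dots,\Sigma^m$ and $g$; put $k=\lfloor(p+1)/g\rfloor$
\For{every ordered list of at most $k$ distinct \emph{seeds} from $V$, including the empty list}
  \State For each non-seed $j$, let $J(j)$ be the shortest prefix of the list that saturates $j$
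  \State If some non-seed has no such prefix, abandon this list
  \State $A\gets V$
  \While{$A\ne\varnothing$}
    \State Choose a non-seed $j\in A$ that is invariant in $A$ or is refuted in $A$ by $J(j)$
    \State Failing that, let $j$ be the last listed seed in $A$; if there is none, abandon this list
    \State If $j$ is invariant in $A$, \emph{label} $j$ and record $r(j,A)$
    \State $A\gets A\setminus\{j\}$
  \EndWhile
\EndFor
\State Take a completed run with the most labels, and let $\hat N$ be its labelled set
\State Find $v$ in the span of its recorded vectors with $v_0=1$ and $v_i=0$ for $i\in\hat N\setminus\{0\}$
\State \Return $\hat T=V\setminus\hat N$ and $\hat\beta=-(v_1,\dots,v_p)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact Recovery with Seeds of Size $(p+1)/g$]\label{thm:main}
Under Assumption~\ref{as:generic}, Algorithm~\ref{alg:main} returns $\hat T=T$ with probability one. If Assumption~\ref{as:rich} also holds, it returns $\hat\beta=\beta^\ast$. With $k=\lfloor(p+1)/g\rfloor$, it uses $O((p+1)^{k+2})$ rank computations and $O(m(p+1)^{k+5})$ arithmetic operations.
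\end{theorem}

\subsection{Proof of the Main Theorem}

For $i\in N$ put $u_i=\one_i-\sum_{l\prec i}b_{il}\one_l$, and let $\cR$ be the span of these $|N|$ vectors. Since $u_i^\top X=\mu_i^e+\sqrt{\omega_i}\xi_i^e$, we have $r^e(i,V_{\preceq i})=u_i$, and the quadratic forms $\Sigma^e$ all agree on $\cR$. The last nonzero coordinate of a nonzero vector of $\cR$ lies in $N$. Hence a vector of $\cR$ is determined by its coordinates in $N$.

Randomness enters only through the first two lemmas.

\begin{lemma}[Invariant residuals are stable]\label{lem:sound}
Almost surely, $r(j,A)\in\cR$ whenever $j$ is invariant in $A$.
\end{lemma}

\begin{proof}
Fix $j$ and $A$, and suppose that the nonrandom vector $v=r^1(j,A)$ is not in $\cR$. As long as the last nonzero coordinate is some $i\in N$, cancel it with a multiple of $u_i$. This gives $v=w+\sum_{i\in N,\,i\succ t}z_iu_i$, where the last nonzero coordinate of $w$ is some $t\in T$. For $e\in\cE_t$,
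\[
v^\top\Sigma^ev=w^\top\Sigma^ew+\sum_i z_i^2\omega_i.
\]
By \eqref{eq:block}, this is affine in $\omega_t^e$ with slope $w_t^2>0$. It therefore equals $v^\top\Sigma^1v$ with probability zero. There are finitely many pairs $(j,A)$.
\end{proof}

\begin{lemma}[Saturation implies refutation]\label{lem:refute}
Almost surely, for every $t\in T$, every $J\subseteq V_{\prec t}$ that saturates $t$ refutes $t$ in $V_{\preceq t}$, and hence in every subset of $V_{\preceq t}$ containing $t$.
\end{lemma}

\begin{proof}
Fix $t$ and $J$. If $J$ saturates $t$, then the vectors $c\in\R^{m-1}$ for which $c^\top W_t$ lies in the row space of $W_J$ form a subspace of codimension less than $g$. Some such $c$ has a nonzero coordinate in $\cE_t$. In particular, there are $c$ and $h$ with
\begin{equation}\label{eq:dep}
c_{\cE_t}\ne0
\qquad\text{and}\qquad
(c^\top W_t+h^\top W_J)_i=0\quad\text{for all }i\prec t.
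\end{equation}
Condition on all free levels except those of $t$. By \eqref{eq:block}, this fixes every matrix entry in \eqref{eq:dep}. If \eqref{eq:dep} has no solution, $J$ cannot saturate $t$. Otherwise fix a solution. By \eqref{eq:block} again, the number $\lambda=(c^\top W_t+h^\top W_J)_t$ equals $\sum_{e\in\cE_t}c_e\omega_t^e$ plus a constant, so it is almost surely nonzero. Every $v$ supported on $V_{\preceq t}$ with $W_{J\cup\{t\}}v=0$ then satisfies $0=(c^\top W_t+h^\top W_J)v=\lambda v_t$.
\end{proof}

For the rest of this subsection, assume the conclusions of both lemmas. The descent need not remove variables in reverse causal order, and removing a variable can confound those that remain. The next lemma shows that the removals we allow are harmless. Call $A$ \textbf{closed} if every $i\in N\cap A$ is invariant in $A_{\preceq i}$. The set $V$ is closed.

\begin{lemma}[Safe removals]\label{lem:closed}
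Let $A$ be closed and $j\in A$.
\begin{enumerate}[label=(\alph*)]
\item If $r(i,A_{\preceq i})_j=0$ for every $i\in N\cap A$, then $j\in T$ and $A\setminus\{j\}$ is closed.
\item If $j$ is invariant in $A$, then $j\in N$ and $A\setminus\{j\}$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $j$ were stable, the hypothesis would fail at $i=j$. Deleting a regressor with coefficient zero does not change a regression, so closedness is preserved.

(b) For each $e$, the vectors $r_i^e=r^e(i,A_{\preceq i})$, $i\in A$, form a $\Sigma^e$-orthogonal basis of $\R^A$. Those with $i\in N$ lie in $\cR$, by closedness and Lemma~\ref{lem:sound}. They span $\cR\cap\R^A$, whose dimension is at most $|N\cap A|$. Thus $\cR\cap\R^A$ is the $\Sigma^e$-orthogonal complement in $\R^A$ of $\{r_t^e:t\in T\cap A\}$.

By Lemma~\ref{lem:sound}, $v=r(j,A)$ lies in this complement. Since $\Sigma^ev$ vanishes on $A\setminus\{j\}$,
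\[
0=(r_t^e)^\top\Sigma^ev=(r_t^e)_j\,v^\top\Sigma^ev\qquad(t\in T\cap A).
\]
So $(r_t^e)_j=0$ for all these $t$. It follows that $j\notin T$, and that deleting $j$ leaves every $r_t^e$ unchanged.

Put $A'=A\setminus\{j\}$ and take $i\in N\cap A'$. The new residual $r^e(i,A'_{\preceq i})$ is $\Sigma^e$-orthogonal to the unchanged vectors $r_t^e$, so it lies in $\cR$. It is therefore the unique minimizer of $w^\top\Sigma^ew$ over the $w\in\cR$ that are supported on $A'_{\preceq i}$ and have $w_i=1$. This problem does not depend on $e$, so $i$ is invariant in $A'_{\preceq i}$.
\end{proof}

\begin{lemma}[The most labels are the right labels]\label{lem:labels}
A completed run labels at most $|N|$ variables. If it labels exactly $|N|$, then its labelled set is $N$ and its recorded vectors span $\cR$.
\end{lemma}

\begin{proof}
Let $N'$ be the labelled set and $r_j$, $j\in N'$, the recorded vectors. They lie in $\cR$ by Lemma~\ref{lem:sound}. They are $\Sigma^1$-orthogonal, because the sets $A$ in a run are nested. Hence $|N'|\le|N|$. In case of equality, the $\Sigma^1$-orthogonal projection onto $\cR$ is
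\[
\Pi=\sum_{j\in N'}\frac{r_j(\Sigma^1r_j)^\top}{r_j^\top\Sigma^1r_j}.
\]
If $i$ was removed before $j$, then $(r_j)_i=0$. If it was removed after $j$, then $(\Sigma^1r_j)_i=0$. Also $(r_j)_j(\Sigma^1r_j)_j=r_j^\top\Sigma^1r_j$. The diagonal of $\Pi$ is thus the indicator of $N'$. The same calculation with the basis $u_i=r(i,V_{\preceq i})$ shows that it is the indicator of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{A good list exists.} Scan $V$ in causal order, and append a variable to the list whenever the current list does not saturate it. Each appended seed raises the rank of the stacked matrix by at least $g$. That rank is at most $p+1$, so there are at most $k$ seeds. For this list, $J(j)$ exists for every non-seed $j$ and consists of seeds preceding $j$.

\textbf{Its run labels every stable variable.} We show by induction that $A$ is closed and contains every seed that precedes some member of $A$. This holds at the start. There are three kinds of step.

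If the chosen non-seed $j$ is invariant in $A$, it is labelled, and Lemma~\ref{lem:closed}(b) preserves the induction hypothesis.

Suppose the chosen non-seed $j$ is refuted, and take $i\in N\cap A$. If $i\prec j$, then $r(i,A_{\preceq i})_j=0$ trivially. If $i\succeq j$, then $J(j)\cup\{j\}\subseteq A_{\preceq i}$ by the induction hypothesis. Invariance of $i$ gives $W_{J(j)\cup\{j\}}\,r(i,A_{\preceq i})=0$, and refutation gives $r(i,A_{\preceq i})_j=0$. By Lemma~\ref{lem:closed}(a), $j$ is perturbed and the hypothesis is preserved.

Suppose no non-seed can be chosen, and let $j$ be the causally last member of $A$. If $j$ is stable, it is invariant in $A$ by closedness. If it is a perturbed non-seed, it is refuted by Lemma~\ref{lem:refute}. So $j$ must be a seed, and it is the last listed seed in $A$. The algorithm removes it, and labels it if it is stable. Removing the last member of $A$ preserves the hypothesis.

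\textbf{The output is correct.} The good run completes with at least $|N|$ labels. By Lemma~\ref{lem:labels}, the selected run has $\hat N=N$, and its recorded vectors span $\cR$. Restriction to the coordinates $N$ is a bijection from $\cR$ to $\R^N$, so $v$ exists and is unique. Under Richness, $u_0$ vanishes on $N\setminus\{0\}$. Hence $v=u_0$ and $\hat\beta=\beta^\ast$.

\textbf{Cost.} There are at most $2(p+1)^k$ lists. Each needs $O(p^2)$ ranks of matrices with at most $m(p+1)$ rows and $p+1$ columns, at $O(mp^3)$ operations each. The remaining linear algebra is cheaper.
\end{proof}

\begin{remark}
Without Richness, $\hat\beta$ lists the coefficients of the perturbed variables after all stable equations have been substituted into the equation of $Y$. The algorithm does not check Richness.
\end{remark}

\subsection{Finite-Sample Calibration}\label{sec:sample}

Algorithm~\ref{alg:main} consults finitely many ranks. With finite fourth moments and $n$ observations per environment, counting empirical singular values above $n^{-1/4}$ therefore makes it consistent. We now give explicit bounds when every descendant of $Y$ is perturbed. In that case the causal order can be chosen so that every $j\succ0$ lies in $T$.

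Fix $\Lambda\ge20$ and put $\tau=4^{-p/g}\Lambda^{-10}$. Hats denote quantities computed from symmetric estimates $\hat\Sigma^e$. For $S\subseteq[p]$, abbreviate $r_S=r^1(0,S\cup\{0\})$.

\begin{definition}[Regularized descent]
Let $G_J=\hat W_J^\top\hat W_J+\tau^4\mathrm{Id}$ and $\|v\|_J^2=v^\top G_Jv$. Say that $J$ \textbf{$\tau$-saturates} $j$ if $\hat W_jG_J^{-1/2}$ has at most $g/2$ singular values above $1/\tau$. Say that $J$ \textbf{$\tau$-refutes} $j$ in $A$ if $\|v\|_{J\cup\{j\}}>2\Lambda^2\tau^2$ for every $v\in\R^A$ with $v_j=1$; this is a least-squares computation. For every $J\subseteq[p]$ with $|J|\le5(p+1)/g$, proceed as follows.
\begin{enumerate}[leftmargin=1.8em]
\item Let $A$ consist of $0$, the members of $J$, and the other covariates that $J$ $\tau$-saturates.
\item While $J$ $\tau$-refutes some $j\in A\setminus(J\cup\{0\})$ in $A$, delete $j$.
\item Let $S=\{j\in[p]:|(\hat r_{A\setminus\{0\}})_j|\ge1/(2\Lambda)\}$. Accept $S$ if $\|\hat W_S\hat r_S\|\le\tau$ and $|(\hat r_S)_j|\ge1/(2\Lambda)$ for all $j\in S$.
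\end{enumerate}
Return an accepted set that minimizes $\hat r_S^\top\hat\Sigma^1\hat r_S$.
\end{definition}

\begin{theorem}[Recovery from Estimated Covariances]\label{thm:sample}
Suppose (i) Assumption~\ref{as:generic} holds and every $j\succ0$ lies in $T$; (ii) $\|\Sigma^e\|\le1$ almost surely for all $e$; (iii) $\Lambda$ bounds $p+1$, $m$, $1/\delta$, $\|(\Sigma^1)^{-1}\|$, the densities of the free levels, and $1/|\beta_j^\ast|$ for $j\in S^\ast$. Then, with probability at least $1-\delta$ over the free levels, regularized descent returns $S^\ast$ on every input with
\[
\max_e\|\hat\Sigma^e-\Sigma^e\|\le\tau^3.
\]
It tries at most $(2g)^{5(p+1)/g}$ seed sets, each at polynomial cost.
\end{theorem}

\begin{proof}
For all $J$ and $S$ we have $\|W_J\|\le\sqrt m$, $\|\hat W_J-W_J\|\le2\sqrt m\,\tau^3\le\tau^2$, and $\|r_S\|^2\le\Lambda r_S^\top\Sigma^1r_S\le\Lambda$. The normal equations give $\|\hat r_S-r_S\|\le2\Lambda^{3/2}\tau^3\le\tau^2$. The quadratic forms $\hat\Sigma^1$ and $\Sigma^1$ agree up to a factor $1\pm\Lambda\tau^3$, so residual variances are estimated to within $\tau^2$. Also
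\begin{equation}\label{eq:err}
\|\hat W_S\hat r_S-W_Sr_S\|\le3\sqrt\Lambda\,\tau^2\le\tau.
\end{equation}
We exclude two events that depend only on the free levels.

\textbf{Failure event $\mathcal F_1$ (a saturated descendant survives).} Put $\theta=10\Lambda^2\tau$. For $t\succ0$ and $J\subseteq S^\ast$, let
\[
\cV_{t,J}=\big\{v\in\R^{V_{\preceq t}}:\ v_t=1,\ \|v\|\le2\Lambda^2,\ \|W_Jv\|\le4\Lambda^2\tau^2\big\}.
\]
The event is that some set $W_t\cV_{t,J}$ both lies within distance $\theta$ of an affine subspace of dimension at most $g/2$ and contains a vector of norm at most $\theta$.

Fix $t,J$ and condition on the free levels of the other variables. By \eqref{eq:block}, $\cV_{t,J}$ is then fixed, and $W_t\cV_{t,J}=\mathcal K+w$ for a fixed set $\mathcal K$. Here $w$ holds the free levels of $t$ in the coordinates $\cE_t$ and is zero elsewhere. The event requires $\mathcal K$ to lie within $\theta$ of an affine subspace of dimension at most $g/2$. If it does, fix one such subspace. The event then puts $-w$ within $2\theta$ of it.

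Project onto the coordinates $\cE_t$. An affine subspace of $\R^g$ of dimension $a\le g/2$ is the graph of an affine function of some $a$ coordinates, with all slopes at most one in absolute value. To see this, choose a largest minor of a basis matrix and apply Cramer's rule. Given those $a$ coordinates of $w$, each of the others is confined to an interval of length $4\theta(1+a)\le4\theta g$. The conditional probability is therefore at most $(40\Lambda^4\tau)^{g/2}$. Summing over $t$ and $J$,
\[
\Pr[\mathcal F_1]\le p2^p(40\Lambda^4\tau)^{g/2}=p(40\Lambda^{-6})^{g/2}\le\delta/2.
\]

\textbf{Failure event $\mathcal F_2$ (a spurious set looks invariant).} The event is that some $S\subseteq[p]$ with last member $t\succ0$ has $|(r_S)_t|\ge1/(4\Lambda)$ and $\|W_tr_S\|\le2\tau$. The vector $r_S$ is not random. Given the other variables' levels, \eqref{eq:block} confines each free level of $t$ to an interval of length $16\Lambda\tau$. Hence $\Pr[\mathcal F_2]\le2^p(16\Lambda^2\tau)^g\le\delta/2$. From now on, assume that neither event occurs.

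\textbf{A good seed set exists.} Starting from $J=\varnothing$, keep adding a member $j$ of $S^\ast\setminus J$ that $J$ does not $\tau$-saturate. Each addition multiplies $\det G_J$ by
\[
\det\big(\mathrm{Id}+\hat W_jG_J^{-1}\hat W_j^\top\big)\ge\tau^{-g}.
\]
Since $G_\varnothing=\tau^4\mathrm{Id}$ and always $\|G_J\|\le1/\tau$, the total factor is at most $\tau^{-5(p+1)}$. The process stops with $|J|\le5(p+1)/g$. For this $J$, the initial set $A$ contains $S^\ast$.

\textbf{Its run accepts $S^\ast$.} For $j\in S^\ast$, the vector $v=u_0/(u_0)_j$ has norm at most $\Lambda^{3/2}$ and satisfies $W_{J\cup\{j\}}v=0$. So $\|v\|_{J\cup\{j\}}\le2\Lambda^2\tau^2$, and by induction no parent is deleted.

Suppose that the last member of the final set $A$ is $t\succ0$. Then $J$ $\tau$-saturates $t$. Let $U$ be the span of the left singular vectors of $\hat W_tG_J^{-1/2}$ with singular value above $1/\tau$, so that $\dim U\le g/2$. Every $v\in\cV_{t,J}$ has $\|v\|_J\le8\Lambda^2\tau^2$, and therefore
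\[
\operatorname{dist}(W_tv,U)\le\|v\|_J/\tau+\tau^2\|v\|\le\theta.
\]
Since $t$ was not deleted, some $v\in\R^A$ with $v_t=1$ has $\|v\|_{J\cup\{t\}}\le2\Lambda^2\tau^2$. This implies $\|v\|\le2\Lambda^2$ and $\|W_{J\cup\{t\}}v\|\le4\Lambda^2\tau^2$. Thus $v\in\cV_{t,J}$ and $\|W_tv\|\le\theta$, which is the excluded event $\mathcal F_1$.

Hence $S^\ast\subseteq A\setminus\{0\}\subseteq V_{\prec0}$ and $r_{A\setminus\{0\}}=u_0$. Thresholding gives $S=S^\ast$. It is accepted, by \eqref{eq:err} and $W_{S^\ast}u_0=0$.

\textbf{No other accepted set wins.} An accepted $S$ has $\|W_Sr_S\|\le2\tau$ and $|(r_S)_j|\ge1/(4\Lambda)$ for all $j\in S$. As $\mathcal F_2$ is excluded, $S\subseteq V_{\prec0}$. If $S\supseteq S^\ast$, then $r_S=u_0$, which forces $S=S^\ast$. Otherwise $S$ omits a parent, and its residual variance is
\[
\omega_0+(r_S-u_0)^\top\Sigma^1(r_S-u_0)\ge\omega_0+\Lambda^{-3}.
\]
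The gap exceeds $2\tau^2$, so $S^\ast$ is returned. The count of seed sets is the usual bound on a partial sum of binomial coefficients.
\end{proof}

\begin{remark}[Sample size and arriving environments]
If the centered fourth moments are at most $\Lambda$, a sample covariance matrix from $n$ independent observations has mean squared Frobenius error $O(\Lambda^3/n)$. By Markov's inequality, $n=2^{12p/g}\Lambda^{O(1)}$ observations per environment give the required accuracy with probability $1-\delta$. Time and sample size are thus both polynomial in $\Lambda$ when $g=\Omega(p)$. With a summable error budget, as in \citet{fokoue2026}, the guarantee holds simultaneously at all arrival times at which its hypotheses hold.
\end{remark}

\section{Why Shallower Search Fails}

The hard instances are ordinary linear Gaussian models. For $S\subseteq[p]$, write $\bar S=S\cup\{0\}$, and define a distribution $\cD_S$ as follows. Order $S$ first, then $Y$, then the other covariates, and take the complete acyclic graph. Draw all coefficients uniformly from $[-1/(2p),1/(2p)]$ and all noise levels uniformly from $[1,2]$, independently. Those of $Y$ are drawn once, and the others are drawn afresh in each environment. Conditionally on the coefficients and on environment~$1$, both assumptions hold with $T=[p]$ and $g=m-1$. Almost surely $S^\ast=S$.

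For nonzero $v\in\R^{\bar S}$, let $\cL(S,v)$ be the linear space of tuples of symmetric matrices, not necessarily positive definite, with $(\Sigma^ev)_i=0$ for all $i\in\bar S$ and all $e$.

\begin{lemma}\label{lem:closure}
A polynomial in the entries of $\Sigma^1,\dots,\Sigma^m$ that vanishes with positive probability under $\cD_S$ vanishes on every $\cL(S,v)$.
\end{lemma}

\begin{proof}
Under $\cD_S$, with $\beta=\beta^\ast_S$,
\[
\Sigma^e_{S,0}=\Sigma^e_{S,S}\beta,\qquad \Sigma^e_{00}=\omega_0+\beta^\top\Sigma^e_{S,S}\beta.
\]
By Cholesky factorization, $\beta$, $\omega_0$, and the other distinct matrix entries form a smooth coordinate system for the model parameters. They therefore have a joint density. After substituting the two identities, the polynomial vanishes on a set of positive measure, and hence identically. Setting $\omega_0=0$ proves the claim for $v=(1,-\beta)$, and so whenever $v_0\ne0$. The map $\Sigma\mapsto(\Sigma v)_{\bar S}$ is onto for every $v\ne0$, so $\cL(S,v)$ varies continuously with $v$. This gives the case $v_0=0$.
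\end{proof}

\subsection{An Unconditional Bound for Rank Tests}

\begin{definition}[Rank test]
A \textbf{rank test} names a column set $C\subseteq V$ and $\nu$ pairs $(i,c)\in V\times\R^m$. It returns the rank of the matrix with rows $\sum_ec_e\Sigma^e_{i,C}$. Without loss of generality, the contrasts $c$ paired with any one $i$ are linearly independent. Write $I$ for the set of indices $i$ that occur, so that $|I|\le\nu\le m|I|$.
\end{definition}

Vanishing partial correlations, tetrad constraints, invariance, saturation, and refutation are all decided by rank tests. Under $\cD_S$, the selected run of Algorithm~\ref{alg:main} records the single vector $u_0$. Its support is found by deleting columns from the corresponding invariance test, one at a time. So $O((p+1)^{k+2})$ rank tests recover $S$.

\begin{theorem}[Optimality of the Exponent]\label{thm:rank}
Let $p\ge2$. Suppose an adaptive randomized procedure sees only the answers to at most $Q$ rank tests and, for every $S$, returns $S$ with probability at least $1/2$ under $\cD_S$.
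\begin{enumerate}[label=(\alph*)]
\item If $2\le m\le p/2$, then $Q+1\ge\frac12m^{\lfloor p/(2m)\rfloor/2}$.
\item If in addition $p/m=p^{o(1)}$, then $Q\ge p^{(1-o(1))(\lfloor p/m\rfloor-1)}$.
\item If it tests only invariance of regressions and vanishing of partial correlations, then $Q\ge2^{p-2}$, however large $m$ is.
\end{enumerate}
\end{theorem}

The proof rests on the fact that a test is uninformative unless it is aligned with $S$.

\begin{lemma}\label{lem:minor}
Under $\cD_S$, a rank test almost surely returns $\min(\nu,|C|)$ unless
\begin{equation}\label{eq:hit}
I\subseteq\bar S\subseteq C\qquad\text{and}\qquad\nu\ge|C|.
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{eq:hit} fails, the matrix has a maximal square submatrix for which the chain $I\subseteq\bar S\subseteq C$ fails. Indeed, if $\nu<|C|$, we can omit column $0$. Otherwise we keep a row indexed outside $\bar S$ if there is one. By Lemma~\ref{lem:closure}, it suffices to show that the determinant of every such square test is nonzero somewhere on some $\cL(S,v)$. We use induction on its size, the empty determinant being one.

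\textbf{A reduction step.} Choose a row $(i,c)$ and a column $l$. Take $\gamma\in\R^m$ with $c^\top\gamma=1$ and orthogonal to the other contrasts of $i$. Add $z\gamma_e$ to the symmetric entry $\Sigma^e_{il}=\Sigma^e_{li}$ for every $e$. This adds $z$ at the chosen position of the test matrix. If $i\ne l$ and $i\in C$, it also adds $z\,c'^\top\gamma$ in column $i$ of each row $(l,c')$. After a change of basis among the contrasts of $l$, at most one of these further terms is nonzero. Consequently the coefficient of $z$ in the determinant, or of $z^2$ if there is a further term, is a nonzero multiple of a smaller test determinant that lacks column $l$. In particular, by induction, every square test determinant is a nonzero polynomial on unconstrained symmetric matrices.

\textbf{The case $I\cup C\not\subseteq\bar S$.} Choose the row and column so that $i$ and $l$ are not both in $\bar S$. If $\bar S\subseteq C$, then $I\not\subseteq\bar S$, and we choose $i\notin\bar S$ and $l\in\bar S$. The step preserves every $\cL(S,v)$. The columns of the smaller determinant do not contain $\bar S$, so the induction hypothesis applies.

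\textbf{The case $I\cup C\subseteq\bar S$.} Now $|I|\le|C|<|\bar S|$. Choose $a\in\bar S\setminus C$ and $b\in\bar S\setminus I$. If $a=b$, then $\cL(S,\one_a)$ leaves all tested entries unconstrained. If $a\ne b$, take arbitrary symmetric matrices on $V\setminus\{a\}$ and make index $a$ a copy of index $b$. The resulting tuple lies in $\cL(S,\one_a-\one_b)$. Each row $(a,c)$ becomes $(b,c)$, and the contrasts remain independent because $b\notin I$. In both situations we obtain a test determinant on unconstrained symmetric matrices, which is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Fix the procedure's random bits, and follow the path on which every answer is $\min(\nu,|C|)$. By Lemma~\ref{lem:minor}, success almost surely requires that $S$ be the output of this path or satisfy \eqref{eq:hit} for one of its tests.

Take integers $1\le\ell\le s\le p$, and let $S$ be uniform among sets of size $s$. If a test has $|I|>\ell$, then $\Pr[I\subseteq\bar S]\le(s/p)^\ell$. If $|I|\le\ell$, then \eqref{eq:hit} forces $|C|\le\ell m$, and $\Pr[S\subseteq C]\le(\ell m/p)^s$. The output of the path equals $S$ with probability at most $(s/p)^s\le(s/p)^\ell$. Averaging over the random bits gives
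\[
(Q+1)\max\big\{(s/p)^\ell,\ (\ell m/p)^s\big\}\ge\tfrac12.
\]
For (a), take $\ell=\lfloor p/(2m)\rfloor$ and $s=\lfloor p/\sqrt m\rfloor\ge\ell\sqrt m$. The first term is at most $m^{-\ell/2}$, and the second is at most $2^{-s}\le m^{-\ell/2}$.

For (b), take $\ell=\lfloor p/m\rfloor-1$ and $s=\lceil(p/m)^2\ln p\rceil=p^{o(1)}$. The second term is at most $(1-m/p)^s\le p^{-p/m}$, which is smaller than the first. Hence $Q+1\ge\frac12(p/s)^\ell$.

The tests in (c) have $|C\setminus I|\le1$, so each satisfies \eqref{eq:hit} for at most two sets $S$. Taking $S$ uniform among all subsets gives $2Q+1\ge2^{p-1}$.
\end{proof}

\subsection{A Conditional Bound for Algebraic Procedures}

A cleverer polynomial constraint might be more informative than any rank. We show that a large gain of this kind would give a faster way to solve noisy linear equations.

\begin{definition}[Algebraic procedure]
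An \textbf{algebraic procedure of cost $L$} is a computation tree of depth at most $L$ whose leaves name subsets of $[p]$. It starts from the covariance entries and the constant $1$. Each node adds, subtracts, or multiplies two earlier values, or branches on whether an earlier value is zero. Every value has formal degree at most $L$, where the starting values have degree one, products add degrees, and sums take the maximum.
\end{definition}

The rank of a real matrix $M$ can be read from the characteristic polynomial of $M^\top M$, which has division-free circuits of polynomial size and formal degree \citep{berkowitz1984}. Seeded descent therefore recovers $S$ under $\cD_S$ at cost $m^{O(1)}(p+1)^{k+O(1)}$.

In \emph{learning parity with noise} (LPN) over $\F_q$, with dimension $d$ and noise rate $\eta$, one must distinguish $(B,Ba+\zeta)$ from $(B,w)$. Here the matrix $B$, the secret $a\in\F_q^d$, and $w$ are uniform. The entries of $\zeta$ are independently zero with probability $1-\eta$ and uniform otherwise. Hardness of this problem over large fields is a standard cryptographic assumption \citep{ishai2009,jain2021}.

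\begin{theorem}[Reduction from LPN]\label{thm:lpn}
Let $p=2d$ and $2\le m\le d/4$. Suppose an algebraic procedure of cost $L$ returns $S$ with positive probability under $\cD_S$, for every $S$. Then, for some prime $q\le(Lp)^{O(1)}$, a Boolean circuit of size $(Lp)^{O(1)}$ has advantage at least $1/2$ for LPN over $\F_q$ with dimension $d$, $d(m+1)$ equations, and noise rate $1/(16m)$.
\end{theorem}

\begin{proof}
\textbf{One polynomial vanishes on all the models.} Follow the path that takes the zero branch only when the tested polynomial is identically zero. Let $S_0$ be its output. Let $F$ be the product of $\det(\Sigma^2-\Sigma^1)_{\bar S_0,\bar S_0}$ and all nonzero polynomials tested on the path. Then $F$ is a nonzero integer polynomial with a circuit of size and formal degree $(Lp)^{O(1)}$. The determinant vanishes under $\cD_{S_0}$. For $S\ne S_0$, the procedure leaves the path with positive probability, and another factor then vanishes. By Lemma~\ref{lem:closure}, $F$ vanishes on every $\cL(S,v)$.

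\textbf{Isolating an off-diagonal block.} Split $[p]$ into sets $D_1,D_2$ of size $d$. With blocks indexed by $D_1$ and $\bar D_2=D_2\cup\{0\}$, write
\[
\Sigma^e=\begin{pmatrix}P^e&M^e\\(M^e)^\top&Z^e\end{pmatrix}.
\]
Let $F_0(P,M,Z)$ be the lowest-order nonzero coefficient of $F(\epsilon P,M,\epsilon Z)$ as a polynomial in $\epsilon$. We claim that $F_0(P,M,Z)=0$ for all $P,Z$ whenever there are $S_1\subseteq D_1$, $S_2\subseteq D_2$, and $x$ supported on $\bar S_2$ with
\begin{equation}\label{eq:sparse}
x_0=1,\qquad |S_1|\ge m(|S_2|+2),\qquad (M^ex)_j=0\quad\text{for all }j\in S_1\text{ and all }e.
\end{equation}

To prove this, put $S=S_1\cup S_2$. In the matrix-vector products below, all blocks are restricted to $S_1$ and $\bar S_2$. The space
\[
U=\{y\in\R^{S_1}:(M^e)^\top y=0\text{ for all }e\}
\]
has dimension at least $|S_1|-m(|S_2|+1)\ge m$. Suppose some nonzero $y\in U$ satisfies
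\begin{equation}\label{eq:quad}
y^\top P^ey=x^\top Z^ex\qquad(e=1,\dots,m).
\end{equation}
Define the following matrices, extended by zeros outside $S_1\times\bar S_2$:
\[
\dot M^e=-\frac{P^eyx^\top}{\|x\|^2}-\frac{yx^\top Z^e}{\|y\|^2}+\frac{(y^\top P^ey)\,yx^\top}{\|x\|^2\|y\|^2}.
\]
By \eqref{eq:quad}, $\dot M^ex=-P^ey$ and $(\dot M^e)^\top y=-Z^ex$. Hence $(\epsilon P,M+\epsilon\dot M,\epsilon Z)$ lies in $\cL(S,(y,x))$ for every $\epsilon$, and $F$ vanishes there. Dividing by the power of $\epsilon$ that defines $F_0$ and letting $\epsilon\to0$ gives $F_0(P,M,Z)=0$.

It remains to show that \eqref{eq:quad} has a nonzero solution in $U$ for an open set of $(P,Z)$. Fix a nonzero $y\in U$. Choose symmetric $P^e$ so that $P^1y,\dots,P^my$ are linearly independent vectors of $U$, and choose $Z^e$ to satisfy \eqref{eq:quad}. The derivative of this system with respect to $y\in U$ is onto $\R^m$. By the implicit function theorem, a nonzero solution persists for all nearby $(P,Z)$. The claim follows, because $F_0$ is a polynomial.

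\textbf{Passing to a finite field.} Fix $P,Z$, with integer entries between $0$ and $\deg F$, so that $\Phi(M)=F_0(P,M,Z)$ is a nonzero polynomial. By induction over the gates, a circuit of size $\sigma$ and formal degree $\Delta$ has coefficients of total absolute value at most $2^{\sigma\Delta}$. The coefficients of $\Phi$ thus have $(Lp)^{O(1)}$ bits, and each nonzero one has at most that many prime factors. So there is a prime $q$ with $10\deg F\le q\le(Lp)^{O(1)}$ modulo which $\Phi$ is nonzero.

Interpolation in $\epsilon$ evaluates $\Phi$ over $\F_q$ with a Boolean circuit of size $(Lp)^{O(1)}$. Solving the equations in \eqref{eq:sparse} for the entries $M^e_{j0}$ turns the claim into a polynomial identity over the integers. Hence \eqref{eq:sparse} implies $\Phi(M)=0$ over $\F_q$ as well.

\textbf{The distinguisher.} Split the input $(B,w)$ into its first $d$ rows $(B_1,w_1)$ and its other $dm$ rows $(B_2,w_2)$. Reject if $B_1$ is singular, which has probability at most $1/(q-1)\le1/10$. Otherwise put $B'=B_2B_1^{-1}$. Cut the matrix $[\,w_2-B'w_1,\ B'\,]$ into $m$ blocks $M^e$ of $d$ rows, with its first column indexed by $0$. Accept if $\Phi(M)=0$.

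Condition on $B_1$ being invertible. If $w$ is uniform, so is $M$. A nonzero polynomial of degree at most $q/10$ vanishes at a uniform point with probability at most $1/10$, by the Schwartz--Zippel lemma.

If $w=Ba+\zeta$, then $x=(1,\zeta_1)$ satisfies $Mx=\zeta_2$, where $M$ is the stacked matrix. Let $S_2$ be the support of $\zeta_1$. Let $S_1$ contain those $j$ whose $m$ entries in $\zeta_2$ all vanish. The nonnegative variable $d-|S_1|+m|S_2|$ has mean at most $2\eta md=d/8$, so it is at most $d/2$ with probability at least $3/4$. In that case $|S_1|\ge d/2+m|S_2|\ge m(|S_2|+2)$, and $\Phi(M)=0$. The advantage is at least $\frac9{10}\big(\frac34-\frac1{10}\big)>\frac12$.
\end{proof}

\begin{remark}[Consequences]
Suppose that, for every $0<\alpha<1$, LPN over prime fields with noise rate $d^{-\alpha}$ and polynomially many equations is hard for polynomial-size circuits. Noise can always be added, so for every $\epsilon>0$ no algebraic procedure of polynomial cost succeeds with $m\le p^{1-\epsilon}$. Under the stronger assumption that LPN needs circuits of size $2^{\Omega(\eta d)}$ over every prime field, the theorem gives $Lp\ge2^{\Omega(p/m)}$.
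\end{remark}

\begin{remark}[Scope of the lower bounds]
Neither theorem covers every algorithm. Procedures that compare magnitudes lie outside both models. These include gradient methods, convex relaxations, regularized descent, and the greedy search of \citet{fokoue2026}, which ranks moves by the value of a statistic.
\end{remark}

\section{Conclusion}

The seed size needed for invariant causal predictor discovery is governed by the ratio of variables to generic environments. Seeds of size $(p+1)/g$ suffice under Richness, for any acyclic graph and any changes to the perturbed structural functions. In the fully perturbed model, two environments identify the parents, while a number proportional to $p$ is necessary and sufficient to find them with polynomially many rank tests.

Three questions remain. First, the explicit sample bound assumes that the descendants of the response are perturbed, and its exponents are far too large for practical calibration. A sharp bound under Richness alone is open. Second, the stable mechanisms are linear here. An extension to richer hypothesis classes would have to refute a whole block of features at once. Third, it is open whether procedures that compare magnitudes can beat the exponent $p/m$ under Assumption~\ref{as:generic}.

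\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Applebaum et~al.(2009)]{applebaum2009}
B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.

\bibitem[Arjovsky et~al.(2019)]{arjovsky2019}
M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

\bibitem[Berkowitz(1984)]{berkowitz1984}
S.~J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Information Processing Letters}, 18, 1984.

\bibitem[B\"urgisser et~al.(1997)]{burgisser1997}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

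\bibitem[Fan et~al.(2024)]{fan2024}
J.~Fan, C.~Fang, Y.~Gu, and T.~Zhang. Environment invariant linear least squares. \emph{Annals of Statistics}, 52, 2024.

\bibitem[Fischler and Bolles(1981)]{fischler1981}
M.~A. Fischler and R.~C. Bolles. Random sample consensus. \emph{Communications of the ACM}, 24, 1981.

\bibitem[Fokou\'e(2026)]{fokoue2026}
E.~Fokou\'e. sHAIL-Causal: A sequential staircase procedure for invariant causal predictor discovery. arXiv:2610.07057, 2026.

\bibitem[Franquesa~Mon\'es et~al.(2026)]{franquesa2026}
M.~Franquesa~Mon\'es, J.~Zhang, and C.~Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

\bibitem[Ghassami et~al.(2018)]{ghassami2018}
A.~Ghassami, N.~Kiyavash, B.~Huang, and K.~Zhang. Multi-domain causal structure learning in linear systems. \emph{NeurIPS}, 2018.

\bibitem[Gu et~al.(2025)]{gu2025}
Y.~Gu, C.~Fang, Y.~Xu, Z.~Guo, and J.~Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

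\bibitem[Hardt and Moitra(2013)]{hardt2013}
M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.

\bibitem[Ishai et~al.(2009)]{ishai2009}
Y.~Ishai, M.~Prabhakaran, and A.~Sahai. Secure arithmetic computation with no honest majority. \emph{TCC}, 2009.

\bibitem[Jain et~al.(2021)]{jain2021}
A.~Jain, H.~Lin, and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021.

\bibitem[Montagna and Locatello(2026)]{montagna2026}
F.~Montagna and F.~Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

\bibitem[Nguyen and Sabuncu(2024)]{nguyen2024}
M.~Nguyen and M.~R. Sabuncu. Efficient identification of direct causal parents via invariance and minimum error testing. arXiv:2409.12797, 2024.

\bibitem[Perry et~al.(2022)]{perry2022}
R.~Perry, J.~von K\"ugelgen, and B.~Sch\"olkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. arXiv:2206.02013, 2022.

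\bibitem[Peters et~al.(2016)]{peters2016causal}
J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. \emph{Journal of the Royal Statistical Society B}, 78, 2016.

\bibitem[Prange(1962)]{prange1962}
E.~Prange. The use of information sets in decoding cyclic codes. \emph{IRE Transactions on Information Theory}, 8, 1962.

\bibitem[Rothenh\"ausler et~al.(2015)]{rothenhausler2015}
D.~Rothenh\"ausler, C.~Heinze, J.~Peters, and N.~Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. \emph{NeurIPS}, 2015.

\bibitem[Rothenh\"ausler et~al.(2019)]{rothenhausler2019}
D.~Rothenh\"ausler, P.~B\"uhlmann, and N.~Meinshausen. Causal Dantzig: Fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Spielman and Teng(2004)]{spielman2004}
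D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. \emph{Journal of the ACM}, 51, 2004.

\bibitem[Sullivant et~al.(2010)]{sullivant2010}
S.~Sullivant, K.~Talaska, and J.~Draisma. Trek separation for Gaussian graphical models. \emph{Annals of Statistics}, 38, 2010.

\bibitem[Varici et~al.(2021)]{varici2021}
B.~Varici, K.~Shanmugam, P.~Sattigeri, and A.~Tajer. Scalable intervention target estimation in linear models. arXiv:2111.07512, 2021.

\bibitem[Wang et~al.(2024)]{wang2024}
Z.~Wang, Y.~Hu, P.~B\"uhlmann, and Z.~Guo. Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026}
X.~Zhang, R.~Mazumder, and A.~Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.

\bibitem[Zhou et~al.(2026)]{zhou2026}
Y.~Zhou, B.~Li, H.-M. Hu, H.~Wang, X.~Zhang, and R.~Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

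\end{thebibliography}
\end{document}
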